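# Worst-Case Order-Optimal Bounds on the Capacity Loss of Input Symbol Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter that uses only a subset $\mathcal R$ of the inputs of a discrete memoryless channel (DMC) may give up capacity. Egger et al. bounded this loss through the $\chi^2$-distance $\varepsilon$ from a removed row of the transition matrix to the convex hull of the selected rows. Their bound depends on the output alphabet size and on a smallest probability mass, and it is not $O(\sqrt\varepsilon)$. We prove that if all removed rows are within distance $\varepsilon$, and the selected rows have rank at most $d\ge2$ and capacity $C_{\mathcal R}$, then the loss is at most
$$\log(1+\varepsilon)+\sqrt{\varepsilon\,C_{\mathcal R}(\log d+2-C_{\mathcal R})}.$$
For every $d$, $C_{\mathcal R}$ and $\varepsilon$, a refinement of this bound is within a factor of $5$ of the worst case over all finite alphabets. Its coefficient of $\sqrt\varepsilon$ is exact when $C_{\mathcal R}$ is above a threshold asymptotic to $\frac12\log d$. We also prove a bound in terms of the Jensen–Shannon divergence, which Egger et al. left open. It is within a factor of $20$ of the worst case when at least $4d$ inputs are allowed, and it gives a guarantee for their clustering algorithm.

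## I. Introduction

We consider the capacity that a DMC with input alphabet $\mathcal X$ and output alphabet $\mathcal Y$ loses when its input is confined to a subset $\mathcal R\subset\mathcal X$. A small input alphabet simplifies both ends of the link. One would like to certify, without computing the capacity of the full channel, that little is lost.

Methods for choosing $\mathcal R$ were proposed in [2], [3], and the support size needed to approach the capacity of the amplitude-constrained Gaussian channel is studied in [4]. The loss can also be bounded through continuity estimates. Capacities are treated in [5], [6], and the sharp modulus of conditional entropy in trace distance is given in [7], [8]. Tan and Tan [9] recently derived fidelity-based estimates from a dimension bound on the conditional varentropy. Used directly, these results bring in the size of the full input or output alphabet.

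The closest work is that of Egger, Bitar, Wachter-Zeh, Gündüz and Weinberger [1]. Their main theorem, recalled in (3), bounds the loss by a $\chi^2$-distance to the convex hull of the selected rows. It involves $|\mathcal Y|$, a smoothing parameter and a smallest probability mass, and no matching lower bound is given. Their selection algorithm uses the Jensen–Shannon divergence (JSD) instead, and they ask for a bound in that divergence.

In this work, we determine the worst-case loss up to absolute constants. For the $\chi^2$-divergence, it depends only on the distance and on the rank and capacity of the selected rows (Theorem 1). For the JSD, a term that is logarithmic in the alphabet size must be added (Theorem 2). Theorem 3 gives matching lower bounds over unrestricted output alphabets, assuming for the JSD that the input alphabet may be at least four times as large as the selection.

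Informally, we keep the convex-hull viewpoint and the Cauchy–Schwarz step of [1], which also appears in [10]. The difference lies in the reference output distribution. In [1], it is forced to be large on every output letter. We take it to be a mixture of at most $d$ points of the hull, so that the likelihood ratios are controlled by the mixture weights, whose entropy is at most $\log d$.

## II. Problem Formulation

*Notation:* Alphabets are finite, logarithms are natural, $[d]:=\{1,\dots,d\}$, and $h$ is the binary entropy function. We write $\mathrm D(U\|V)$ for the KL-divergence. We let $\chi^2(U,V):=\sum_y (U(y)-V(y))^2/V(y)$, which is infinite unless $\operatorname{supp}U\subseteq\operatorname{supp}V$, and $\mathrm{JSD}(U\|V):=\frac12\mathrm D(U\|\frac{U+V}2)+\frac12\mathrm D(V\|\frac{U+V}2)$.

A DMC is a family of rows $W=\{W_x\}_{x\in\mathcal X}$, each a distribution on $\mathcal Y$. Its capacity has the two forms [11], [12]
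$$C(W)=\max_P \mathrm I(P;W)=\min_Q\max_{x}\mathrm D(W_x\|Q).\tag{1}$$
For every input distribution $P$ and every output distribution $Q$,
$$\sum_xP(x)\mathrm D(W_x\|Q)=\mathrm I(P;W)+\mathrm D(PW\|Q).\tag{2}$$

For a nonempty $\mathcal R\subseteq\mathcal X$, let $W_{\mathcal R}:=\{W_r\}_{r\in\mathcal R}$, with convex hull $\operatorname{Conv}(W_{\mathcal R})$. Throughout, $d\ge2$ is an integer with $\operatorname{rank}W_{\mathcal R}\le d$. This holds whenever $d\ge\min\{|\mathcal R|,|\mathcal Y|\}$. We put
$$C_{\mathcal R}:=C(W_{\mathcal R}),\qquad \Delta:=\log d-C_{\mathcal R}\ge0 .$$

**Definition 1** (Distances to the Convex Hull). For $x\in\mathcal X$, let
$$\varepsilon_{\mathcal R}(x):=\min_{V\in \operatorname{Conv}(W_{\mathcal R})}\chi^2(W_x,V),\qquad \lambda_{\mathcal R}(x):=\min_{V\in \operatorname{Conv}(W_{\mathcal R})}\mathrm{JSD}(W_x\|V).$$

The bound of [1, Thm. 1] is as follows. For $0<\eta\le1/(2|\mathcal Y|)$, let $Q^\star_\eta$ minimize $\max_{r\in\mathcal R}\mathrm D(W_r\|Q)$ over distributions with all masses at least $\eta$. Let $x$ maximize $\mathrm D(W_x\|Q^\star_\eta)$, let $\varepsilon=\varepsilon_{\mathcal R}(x)<\infty$, and let $\kappa$ be the smallest nonzero mass of the hull point closest to $W_x$. Then
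$$C(W)-C_{\mathcal R}\le4|\mathcal Y|\eta+\varepsilon+\sqrt{\varepsilon\log\tfrac1\eta\,\big(C_{\mathcal R}+\log\tfrac1\kappa\big)}.\tag{3}$$
If $\varepsilon>0$, the closest hull point is not a point mass, so $\kappa\le\frac12$. Considering $\eta\le\varepsilon^{1/4}$ and $\eta>\varepsilon^{1/4}$ separately shows that (3) is at least of order $\sqrt{\varepsilon\log(1/\varepsilon)}$ as $\varepsilon\to0$, however $\eta$ is chosen.

We address two questions: *How large can the loss be at a given $\chi^2$-distance from the hull? What changes if only the JSD is small?*

## III. Theoretical Guarantees on the Capacity Loss

We first treat the $\chi^2$-divergence, then reduce the JSD to that case, and finally give the lower bounds.

### A. Bounding the Loss by the $\chi^2$-Divergence

The sharp constants come from a two-parameter family of channels.

**Definition 2** (Errors-and-Erasures Channel). For $0\le b\le1-1/d$ and $0\le\rho\le1$, the channel $E_{b,\rho}$ has input alphabet $[d]$ and erases its input with probability $\rho$. Otherwise, it outputs the input with probability $1-b$ and each other letter with probability $b/(d-1)$.

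Let $\phi(b):=h(b)+b\log(d-1)$ and $\ell(b):=\phi'(b)=\log\frac{(1-b)(d-1)}b$. The uniform input is optimal for $E_{b,\rho}$, and the capacity is $t=(1-\rho)(\log d-\phi(b))$. The dispersion [13], i.e., the variance of the information density under this input, is
$$(1-\rho)\Big[(1-b)\log^2\big(d(1-b)\big)+b\log^2\tfrac{db}{d-1}\Big]-t^2 .$$

**Definition 3** (Variance Profile). For $0\le t\le\log d$, let $\Gamma_d(t)$ be the largest dispersion of a channel $E_{b,\rho}$ with capacity at least $t$, and let
$$v_d(t):=\min\{t(\log d+2-t),\ \Gamma_d(t)\}.$$
Let $C_d^\star$ be the capacity of a channel attaining $\Gamma_d(0)$. It is unique by Lemma 3 below.

**Theorem 1.** *Suppose that $\varepsilon_{\mathcal R}(x)\le\varepsilon<\infty$ for all $x$ in the support of some capacity-achieving input distribution of $W$, for instance for all $x\in\mathcal X$. Then*
$$C(W)-C_{\mathcal R}\le\log(1+\varepsilon)+\min\Big\{\Delta,\sqrt{\varepsilon\,v_d(C_{\mathcal R})}\Big\}.\tag{4}$$
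*In particular, the loss is at most $\log(1+\varepsilon)+\sqrt{\varepsilon C_{\mathcal R}(\Delta+2)}$.*

*Moreover, there is a distribution $Q_\varepsilon$, depending only on $W_{\mathcal R}$, $d$ and $\varepsilon$, such that (4) also holds whenever a single maximizer $x$ of $\mathrm D(W_x\|Q_\varepsilon)$ satisfies $\varepsilon_{\mathcal R}(x)\le\varepsilon$.*

*Sketch of the Proof.* The full proofs of all results are in the Appendix. We replace each row by its closest hull point and reduce the number of rows to $d$. The reduction is the Carathéodory argument behind the usual support bound [11].

**Lemma 1.** *Let $P$ be an input distribution. For $x\in\operatorname{supp}P$, let $V_x\in\operatorname{Conv}(W_{\mathcal R})$ satisfy $\operatorname{supp}W_x\subseteq\operatorname{supp}V_x$. There is a distribution $\pi$ on at most $d$ symbols of $\operatorname{supp}P$ such that $Q:=\sum_x\pi(x)V_x$ satisfies*
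$$\mathrm I(P;W)\le\sum_x\pi(x)\mathrm D(W_x\|Q),\qquad\sum_x\pi(x)\mathrm D(V_x\|Q)\le C_{\mathcal R}.$$

Since $V_x\le Q/\pi(x)$, the next lemma applies to each remaining row. Its second inequality is of a kind that is standard for bounded likelihood ratios; see, e.g., [14].

**Lemma 2.** *Let $U,V,Q$ be distributions with $\chi^2(U,V)\le\varepsilon$ and $V\le e^MQ$. Let $\mu$ and $\sigma^2$ be the mean and variance of $\log(V/Q)$ under $V$. Then*
$$\mathrm D(U\|Q)\le\log(1+\varepsilon)+\min\{M,\ \mu+\sigma\sqrt\varepsilon\},\qquad\sigma^2\le\mu(M+2-\mu).$$

Averaging over $\pi$ gives the first term in $v_d$. The second comes from the exact maximum of the conditional varentropy. The unconditional maximum was found by Reeb and Wolf [15]. Related extremal arguments appear in [16] for binary-input symmetric channels and in [17] for conditional Rényi quantities.

**Lemma 3.** *Let $0\le t\le\log d$.*

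*(a) If $J$ takes at most $d$ values and $\mathrm H(J|Y)\le\log d-t$, then $\operatorname{Var}[\log P_{J|Y}(J|Y)]\le\Gamma_d(t)$.*

*(b) The function $\Gamma_d$ is concave and $C_d^\star$ is unique. For $t\ge C_d^\star$, the value $\Gamma_d(t)$ is attained by a channel of capacity exactly $t$.*

*(c) If $t=\log d-\phi(b)$ with $0<b\le1/15$, then $\Gamma_d(t)=b(1-b)\ell(b)^2$.*

A concavity argument then replaces the mutual information of $\pi$ by $C_{\mathcal R}$. ∎

For $d\le|\mathcal Y|$ and equal values of $\varepsilon$, the bound (4) is smaller than (3) for all admissible $\eta$ and $\kappa$. Indeed, $L:=\log(1/\eta)\ge\log(2d)$, so
$$C_{\mathcal R}(\Delta+2)\le C_{\mathcal R}L+\tfrac14(2-\log2)^2\le L(C_{\mathcal R}+\log2).$$
The two bounds may, however, evaluate the distance at different symbols. Lemma 2 also improves (3) at the same symbol.

**Proposition 1.** *Let $\eta$, $x$ and $\varepsilon$ be as in (3), and let $\theta:=-\log(1-|\mathcal Y|\eta)$. Then*
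$$C(W)-C_{\mathcal R}\le\theta+\log(1+\varepsilon)+\sqrt{\varepsilon\big(1+(C_{\mathcal R}+\theta)\log\tfrac1\eta\big)},$$
*and the right-hand side never exceeds that of (3).*

### B. Bounding the Loss by the Jensen–Shannon Divergence

A row that is close to the hull in JSD may use output letters that no selected row reaches. These letters can identify the input, so the alphabet size has to appear. It enters only through a term that is linear in the distance.

**Theorem 2.** *Let $n\ge\min\{|\mathcal X|,|\mathcal Y|\}$. Suppose that $\lambda_{\mathcal R}(x)\le\lambda$ for all $x$ in the support of some capacity-achieving input distribution of $W$. Then*
$$C(W)-C_{\mathcal R}\le\min\Big\{\Delta,\sqrt{8\lambda\,v_d(C_{\mathcal R})}\Big\}+8\lambda+\frac{2\lambda}{\log2}(\log n-C_{\mathcal R}).\tag{5}$$

*Sketch of the Proof.* We split each row into a part that is $\chi^2$-close to the hull and a remainder of small mass.

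**Lemma 4.** *Let $\mathrm{JSD}(U\|V)\le\lambda$ and $\delta:=2\lambda/\log2<1$. Then $U=(1-\delta)U'+\delta T$ for distributions $U',T$ with $\chi^2(U',V)\le8\lambda/(1-\delta)^2$.*

Theorem 1 handles the first part, and the remainder carries at most $\log n$ nats. ∎

### C. Tightness of the Bounds

**Definition 4** (Worst-Case Loss). Fix $d\ge2$ and $0\le t\le\log d$, and consider all DMCs and selections with $|\mathcal R|=d$ and $C_{\mathcal R}=t$. Let $\Lambda(\varepsilon)$ be the supremum of $C(W)-t$ subject to $\max_x\varepsilon_{\mathcal R}(x)\le\varepsilon$. Let $\Lambda_{\rm JS}(\lambda)$ be the supremum subject to $\max_x\lambda_{\mathcal R}(x)\le\lambda$ and $|\mathcal X|\le n$.

**Theorem 3.** *Let $\varepsilon\ge0$, $0\le\lambda\le\log2$ and $n\ge4d$. Let $B$ and $B_{\rm JS}$ be the right-hand sides of (4) and (5) at $C_{\mathcal R}=t$.*

*(a) We have $B/5\le\Lambda(\varepsilon)\le B$ and $B_{\rm JS}/20\le\Lambda_{\rm JS}(\lambda)\le B_{\rm JS}$.*

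*(b) We have*
$$\Lambda(\varepsilon)\ge\max\Big\{\log(1+\varepsilon),\ \min\{\Delta,\sqrt{\varepsilon t\Delta}\}\Big\},\qquad\Lambda_{\rm JS}(\lambda)\ge\frac{2\lambda}{\log2+\lambda}\Big(\log\frac n2-t\Big).$$

*(c) Fix $d$, $n$ and $C_d^\star\le t<\log d$. Then $0\le\Lambda(\varepsilon)-\sqrt{\varepsilon v_d(t)}\le\varepsilon$ for all sufficiently small $\varepsilon$, and $\Lambda_{\rm JS}(\lambda)/\sqrt{8\lambda v_d(t)}\to1$ as $\lambda\to0$.*

By (b), the bound (4) equals the worst-case loss for $t\in\{0,\log d\}$. Letting $n\to\infty$ and then $\lambda\to0$ shows that the constant $2/\log2$ in (5) cannot be reduced.

To locate the threshold in (c), note that $E_{0,1/2}$ has dispersion $\frac14\log^2d$. Lemma 2 with $M=\log d$ then gives $\frac14\log^2d\le\Gamma_d(0)\le C_d^\star(\log d+2-C_d^\star)$. Hence
$$\big|C_d^\star-1-\tfrac12\log d\big|\le\sqrt{1+\log d},\qquad\Gamma_d(0)\le\tfrac14(\log d+2)^2.\tag{6}$$

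## IV. Guarantees for Selection by Clustering

The algorithm of [1] merges rows into $k$ clusters by complete linkage in JSD and keeps one representative of each cluster. Theorem 2 with $d=k$, together with (6), certifies its output without any capacity computation.

**Corollary 1.** *Let $|\mathcal R|=k\ge2$ and $n=\min\{|\mathcal X|,|\mathcal Y|\}$. If every row is within JSD $\lambda$ of a selected row, then*
$$C(W)-C_{\mathcal R}\le\sqrt{8\lambda\Gamma_k(0)}+\lambda(8+2\log_2n)\le(\log k+2)\sqrt{2\lambda}+\lambda(8+2\log_2n).$$

For the algorithm of [1], one may take $\lambda$ to be the largest JSD between two rows of the same cluster, whichever representatives are chosen.

One can also select symbols so as to make $\lambda$ small. The square root of the JSD is a metric [18], and in any metric space farthest-first traversal finds $k$ centers whose covering radius is at most twice the optimum [19]. It therefore attains a value of $\lambda$ in Corollary 1 within a factor of $4$ of the smallest possible.

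## V. Conclusion

We determined, up to absolute constants, the worst-case capacity loss at a given $\chi^2$-distance from the convex hull of the selected rows, and did the same for the JSD when $n\ge4d$. For selected capacity $C_d^\star\le t<\log d$, errors-and-erasures channels are extremal to first order in the distance. For $0<t<C_d^\star$, we have not found the exact coefficient of $\sqrt\varepsilon$; it lies between $\sqrt{t\Delta}$ and $\sqrt{t(\Delta+2)}$. The lower bounds concern the worst case, and a particular channel may lose much less.

## Appendix

### A. Proof of Lemma 1

Let $Q:=\sum_xP(x)V_x$. Consider the nonnegative vectors $\pi$ indexed by $\operatorname{supp}P$ with $\sum_x\pi(x)V_x=Q$. Summing over $\mathcal Y$ shows that they are distributions, so they form a compact polytope containing $P$.

The linear function $\sum_x\pi(x)\mathrm D(W_x\|Q)$ has finite coefficients and attains its maximum at a vertex $\pi$. At a vertex, the vectors $V_x$ with $\pi(x)>0$ are linearly independent. They lie in the row space of $W_{\mathcal R}$, so there are at most $d$ of them. The value at $\pi$ is at least the value at $P$, which is at least $\mathrm I(P;W)$ by (2).

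Let $Q^\star$ attain the minimum in (1) for $W_{\mathcal R}$. By (2) and the convexity of the divergence,
$$\sum_x\pi(x)\mathrm D(V_x\|Q)\le\sum_x\pi(x)\mathrm D(V_x\|Q^\star)\le C_{\mathcal R}.\qquad∎$$

### B. Proof of Lemma 2

Let $Z:=\log(V/Q)$ on $\operatorname{supp}V$, so that $\mathrm D(U\|Q)=\mathrm D(U\|V)+\mathbb E_UZ$. Jensen's inequality gives $\mathrm D(U\|V)\le\log\mathbb E_U[U/V]\le\log(1+\varepsilon)$. We have $\mathbb E_UZ\le M$ and, by Cauchy–Schwarz,
$$\mathbb E_UZ-\mu=\mathbb E_V[(U/V-1)(Z-\mu)]\le\sigma\sqrt\varepsilon .$$
This proves the first inequality.

For the second, note that $M\ge0$. We claim that
$$z^2\le(M+2)(z+e^{-z}-1)\qquad\text{for all }z\le M.$$
For $z\le0$, this follows from $z+e^{-z}-1\ge z^2/2$. For $0\le z\le M$, it suffices to show $z^2\le(z+2)(z+e^{-z}-1)$. This rearranges to $2-z\le(2+z)e^{-z}$, which is $\tanh(z/2)\le z/2$.

Since $\mathbb E_Ve^{-Z}=Q(\operatorname{supp}V)\le1$, the claim yields $\mathbb E_VZ^2\le(M+2)\mu$. Subtracting $\mu^2$ completes the proof. ∎

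### C. Proof of Lemma 3

*Parts (a) and (b).* Let $S:=-\log P_{J|Y}(J|Y)$. The pair $(\mathbb ES,\mathbb ES^2)$ lies in the compact convex hull $K$ of the points
$$\Big(\mathrm H(p),\ \sum_ip_i\log^2p_i\Big),\qquad p\text{ a distribution on }[d].$$
The upper boundary $u(a):=\max\{z:(a,z)\in K\}$ is concave on $[0,\log d]$. We show that each of its points is attained by some $E_{b,\rho}$ with uniform input. The endpoints are attained by $E_{0,0}$ and $E_{0,1}$.

For $0<a<\log d$, let $2c$ be a supergradient of $u$ at $a$. Then $(a,u(a))$ is a convex combination of points whose distributions $p$ maximize
$$\sum_if(p_i),\qquad f(q):=q(\log q+c)^2,\quad f(0):=0 .$$
We have $f'(q)=(\log q+c+1)^2-1$ and $f''(q)=2(\log q+c+1)/q$.

Since $f'(0+)=+\infty$, a maximizer has full support, and so all $f'(p_i)$ are equal. Thus the $p_i$ take at most two values. If they take two, then $f''>0$ at the larger one. That value occurs only once, since otherwise moving mass between two such coordinates would increase the sum.

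Up to a permutation, a nonuniform maximizer is therefore $p^{(b)}:=(1-b,\frac b{d-1},\dots,\frac b{d-1})$ with $0<b<1-1/d$. On this interval $\ell(b)>0$, and $F(b):=\sum_if(p^{(b)}_i)$ satisfies
$$F'(b)=-\ell(b)\Big[\log\frac{b(1-b)}{d-1}+2c+2\Big].$$
The only possible local maximum in the interval is thus the smaller root of
$$b(1-b)=(d-1)e^{-2c-2}.\tag{7}$$

Hence $(a,u(a))$ is a mixture, with some weights $\rho$ and $1-\rho$, of the points given by the uniform distribution and by a single $p^{(b)}$. These are the posteriors of $E_{b,\rho}$ and their probabilities, as required.

The information density of $E_{b,\rho}$ is $\log d-S$. Consequently,
$$g(t):=u(\log d-t)-(\log d-t)^2$$
is both the largest value of $\operatorname{Var}S$ subject to $\mathrm H(J|Y)=\log d-t$ and the largest dispersion of a channel $E_{b,\rho}$ of capacity $t$. So $\Gamma_d(t)=\max_{t'\ge t}g(t')$, which proves (a).

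The function $g$ is strictly concave. Its maximizer $C_d^\star$ is therefore unique, and $\Gamma_d(t)=g(\max\{t,C_d^\star\})$. This proves (b).

*Part (c).* Given $0<b\le1/15$, define $c$ by (7), and write $\ell=\ell(b)$. Then $b$ is the smaller root, and
$$\log(1-b)+c=\tfrac\ell2-1,\qquad\log\tfrac b{d-1}+c=-\tfrac\ell2-1 .$$
It follows that $F(b)\ge(\ell/2-1)^2$.

The uniform distribution has value $(c-\log d)^2$, where $c-\log d=\ell/2-1-\log(d(1-b))$. Since $b\le1/15<e^{-2}(1-1/d)$, we have $0\le\log(d(1-b))\le\ell-2$. So the value of the uniform distribution is at most $(\ell/2-1)^2$, and $p^{(b)}$ is a global maximizer. Therefore $\mathbb E(S-c)^2\le F(b)$ for every pair $(J,Y)$.

Since $\ell\ge\log14$, we also have $c-\phi(b)=(1-2b)\ell/2-1>0$. Whenever $\mathbb ES\le\phi(b)$, we obtain
$$\operatorname{Var}S=\mathbb E(S-c)^2-(c-\mathbb ES)^2\le F(b)-(c-\phi(b))^2=b(1-b)\ell^2 .$$
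The channel $E_{b,0}$ attains equality. ∎

### D. Proof of Theorem 1

Let $P$ be the capacity-achieving input distribution in the hypothesis, and let $V_x$ attain $\varepsilon_{\mathcal R}(x)$. Take $\pi$ and $Q$ from Lemma 1. For $x\in\operatorname{supp}\pi$, apply Lemma 2 to $W_x,V_x,Q$ with $M_x=\log(1/\pi(x))$. Denote the mean and variance by $\mu_x$ and $\sigma_x^2$.

Put $I:=\sum_x\pi(x)\mu_x\le C_{\mathcal R}$. Since $\sum_x\pi(x)M_x=\mathrm H(\pi)\le\log d$,
$$C(W)\le\log(1+\varepsilon)+\min\Big\{\log d,\ I+\sqrt\varepsilon\sum_x\pi(x)\sigma_x\Big\}.\tag{8}$$
Applied to $W_{\mathcal R}$ itself with $\varepsilon=0$, this also confirms that $\Delta\ge0$.

We bound the sum in two ways. By Lemma 2 and Cauchy–Schwarz,
$$\sum_x\pi(x)\sigma_x\le\sum_x\pi(x)\sqrt{\mu_x}\sqrt{M_x+2-\mu_x}\le\sqrt{I(\log d+2-I)}.$$
Next, let $J\sim\pi$ and $Y\sim V_J$. Then $\mathrm H(J|Y)=\mathrm H(\pi)-I\le\log d-I$. Given $J=x$, the variables $\log(V_x(Y)/Q(Y))$ and $\log P_{J|Y}(x|Y)$ differ by a constant. The law of total variance and Lemma 3(a) give
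$$\Big(\sum_x\pi(x)\sigma_x\Big)^2\le\sum_x\pi(x)\sigma_x^2\le\operatorname{Var}[\log P_{J|Y}(J|Y)]\le\Gamma_d(I).$$

Hence the minimum in (8) is at most $\min\{\log d,G(I)\}$, where $G(t):=t+\sqrt{\varepsilon v_d(t)}$. By Lemma 3(b), $v_d$ is nonnegative and concave, so $G$ is concave. As $I\le C_{\mathcal R}\le\log d$,
$$G(C_{\mathcal R})\ge\min\{G(I),G(\log d)\}\ge\min\{G(I),\log d\}.$$
Thus $C(W)\le\log(1+\varepsilon)+\min\{\log d,G(C_{\mathcal R})\}=:\bar C$, which is (4).

For the last assertion, consider the closed sets $\{Q:\mathrm D(U\|Q)\le\bar C\}$, one for each distribution $U$ within $\chi^2$-distance $\varepsilon$ of the hull. The channel consisting of $W_{\mathcal R}$ and finitely many such $U$ has capacity at most $\bar C$. By (1), any finitely many of the sets intersect. By compactness of the simplex, all of them contain a common point $Q_\varepsilon$. If a maximizer $x$ of $\mathrm D(W_x\|Q_\varepsilon)$ has $\varepsilon_{\mathcal R}(x)\le\varepsilon$, then (1) gives $C(W)\le\mathrm D(W_x\|Q_\varepsilon)\le\bar C$. ∎

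### E. Proof of Proposition 1

Put $s:=|\mathcal Y|\eta\le\frac12$ and $L:=\log(1/\eta)$. With $Q^\star$ as in Appendix A, the distribution $y\mapsto(1-s)Q^\star(y)+\eta$ is admissible in the definition of $Q_\eta^\star$. By convexity, every hull point $V$ therefore has $\mu:=\mathrm D(V\|Q_\eta^\star)\le C_{\mathcal R}+\theta$. The bound now follows from (1), Lemma 2 with $M=L$, and $\mu(L+2-\mu)\le\mu L+1$.

For the comparison, note that $\theta\le(2\log2)s\le1.39s$. This settles the case $\varepsilon=0$. If $\varepsilon>0$, then $\kappa\le\frac12$ and $L\ge\log(2/s)\ge\log4$. With $\gamma:=\max\{0,\,1-L(\log2-\theta)\}$, we have
$$1+(C_{\mathcal R}+\theta)L\le L\big(C_{\mathcal R}+\log\tfrac1\kappa\big)+\gamma .$$
It therefore suffices to show that $\theta+\log(1+\varepsilon)+\sqrt{\varepsilon\gamma}\le4s+\varepsilon$.

If $s\le1/5$, then $L(\log2-\theta)\ge\log10\cdot\log1.6>1$. So $\gamma=0$, and the inequality holds.

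If $s>1/5$, we use $\gamma\le0.04+1.4\theta$, $\sqrt{\varepsilon\gamma}\le(\varepsilon+\gamma)/2$ and $\log(1+\varepsilon)\le\varepsilon/2+0.2$. The left-hand side is then at most $\varepsilon+0.22+1.7\theta\le\varepsilon+3.5s$. ∎

### F. Proof of Lemma 4

Fix an output letter with $U+V>0$ and suppress it from the notation. Write $U=m(1+s)$ and $V=m(1-s)$. The contribution of this letter to the JSD is $j=m\beta(s)$, where
$$\beta(s)=\log2-h\Big(\frac{1-s}2\Big)=\sum_{i\ge1}\frac{s^{2i}}{2i(2i-1)}.$$
Hence $s^2/2\le\beta(s)\le s^2\log2$. The upper estimate gives the known inequality [20]
$$\mathrm{JSD}(U\|V)\le\frac{\log2}2\sum_y\frac{(U(y)-V(y))^2}{U(y)+V(y)}\le\frac12\chi^2(U,V),\tag{9}$$
which is used in Appendix H. Here we need
$$-\sqrt{8jV}\le U-V\le\sqrt{8jV}+\frac{2j}{\log2}.\tag{10}$$

If $s\le0$, then $V\ge m$ and $8jV\ge4m^2s^2=(U-V)^2$, so (10) holds.

If $s>0$, put $w:=\sqrt{1-s}$. Then $U-V=2ms$ and $\sqrt{8jV}\ge2msw$, so it suffices to show
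$$\frac{\beta(s)}{\log2}\ge s(1-w)=\frac{s^2}{1+w}=1-w(1+w-w^2).$$
For $w\ge\frac12$, this follows from $\beta(s)/\log2\ge s^2/(2\log2)\ge\frac23s^2$. For $w\le\frac12$, the inequalities $h(p)\le p\log(e/p)$ and $w\log(1/w)\le1/e$ give
$$h(w^2/2)\le w(0.85w+0.37)\le0.69\,w(1+w/2)\le w(1+w-w^2)\log2 .$$
Since $\beta(s)=\log2-h(w^2/2)$, this proves (10).

Now define $A:=\min\{U,\,V+\sqrt{8jV}\}$ at each letter, with $j=0$ where $U=V=0$. By (10),
$$0\le U-A\le\frac{2j}{\log2},\qquad(A-V)^2\le8jV .$$
So $\delta':=1-\sum_yA(y)$ lies in $[0,\delta]$, and $A$ vanishes outside $\operatorname{supp}V$. The distribution $U':=A/(1-\delta')$ satisfies
$$\chi^2(U',V)=\frac{\sum_y(A(y)-V(y))^2/V(y)-\delta'^2}{(1-\delta')^2}\le\frac{8\lambda}{(1-\delta)^2}.$$
Finally, $U\ge A\ge(1-\delta)U'$, so $U-(1-\delta)U'=\delta T$ for a distribution $T$. ∎

### G. Proof of Theorem 2

Let $\delta:=2\lambda/\log2$. If $\delta\ge1$, then (5) follows from $C_{\mathcal R}\le C(W)\le\log n$.

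Otherwise, let $P$ be the input distribution in the hypothesis. By Lemma 4, $W_x=(1-\delta)U'_x+\delta T_x$ on its support, where $U'_x$ is within $\chi^2$-distance $\varepsilon':=8\lambda/(1-\delta)^2$ of the hull. Mutual information is convex in the channel, so
$$C(W)\le(1-\delta)\mathrm I(P;U')+\delta\log n .$$
Applying Theorem 1 to the channel formed by $W_{\mathcal R}$ and the rows $U_x'$ yields
$$C(W)-C_{\mathcal R}\le\min\Big\{\Delta,\sqrt{8\lambda v_d(C_{\mathcal R})}\Big\}+(1-\delta)\log(1+\varepsilon')+\delta(\log n-C_{\mathcal R}).$$

It remains to bound the middle term. Let $z:=8\lambda-2\delta+\delta^2$, which is nonnegative because $4/\log2<8$. Using $-(1-\delta)\log(1-\delta)\le\delta-\delta^2/2$, we get
$$(1-\delta)\log(1+\varepsilon')=(1-\delta)\log\frac{1+z}{(1-\delta)^2}\le z+2\delta-\delta^2=8\lambda.\qquad∎$$

### H. Proof of Theorem 3

The upper bounds are Theorems 1 and 2. For the lower bounds, each construction below starts from $d$ selected rows of capacity $t$ and adds further rows.

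*1) An unused side channel.* Let $V$ be a $d$-input channel of capacity $t$, and select the rows $V_r\otimes\mathrm{Unif}([N])$. Add the rows $V_r\otimes\mathrm{Unif}(\mathcal S)$ for all $m$-element subsets $\mathcal S\subseteq[N]$. Each is at $\chi^2$-distance $N/m-1$ from a selected row, and the capacity is at least $t+\log(N/m)$. Letting $N/m$ approach $1+\varepsilon$ from below gives $\Lambda(\varepsilon)\ge\log(1+\varepsilon)$.

*2) Fewer erasures.* Select $E_{0,\rho}$ with $\rho=\Delta/\log d$. Add the rows of $E_{0,\rho'}$, where $\rho':=\rho-\min\{\rho,\sqrt{\varepsilon\rho(1-\rho)}\}$. Corresponding rows coincide if $\rho\in\{0,1\}$. Otherwise, their distance is $(\rho-\rho')^2/(\rho(1-\rho))\le\varepsilon$. The loss is at least
$$(\rho-\rho')\log d=\min\{\Delta,\sqrt{\varepsilon t\Delta}\}.$$

*3) Fewer errors.* Let $0<\Delta\le0.24$. Since $\phi(1/15)\ge h(1/15)>0.24$, we have $\Delta=\phi(b)$ for some $0<b\le1/15$. Select $E_{b,0}$, and add the rows of $E_{b',0}$ with $b':=b-\min\{b,\sqrt{\varepsilon b(1-b)}\}$. Corresponding rows are at distance $(b-b')^2/(b(1-b))\le\varepsilon$.

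The loss is at least $\phi(b)-\phi(b')$. This equals $\Delta$ if $b'=0$. Otherwise, by the concavity of $\phi$ and Lemma 3(c), it is at least $(b-b')\ell(b)=\sqrt{\varepsilon\Gamma_d(t)}$.

*4) Private output letters.* Select an erasure channel $V$ of capacity $t$. Let $m:=\lfloor n/d\rfloor-1$ and $\delta:=2\lambda/(\log2+\lambda)\le1$. For each $(r,i)\in[d]\times[m]$, add a row that follows $V_r$ with probability $1-\delta$ and otherwise outputs a new letter $(r,i)$. There are $(m+1)d\le n$ inputs in total.

By (9), the JSD between this row and $V_r$ is at most $\delta\log2/(2-\delta)=\lambda$. The uniform distribution on the added rows has mutual information $(1-\delta)t+\delta\log(md)$, and $md\ge n-2d\ge n/2$. So the loss is at least $\delta(\log(n/2)-t)$.

*Part (b).* This follows from constructions 1, 2 and 4.

*Part (a).* Put $A(\varepsilon):=\min\{\Delta,\sqrt{\varepsilon v_d(t)}\}$. We claim that a loss of at least $A(\varepsilon)/4$ is attained with at most $2d$ inputs. If $\Delta>0.24$, then $v_d(t)\le t(\Delta+2)\le16t\Delta$, and construction 2 suffices. If $0<\Delta\le0.24$, construction 3 suffices. If $\Delta=0$, then $A(\varepsilon)=0$. Together with construction 1, the claim gives
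$$B=\log(1+\varepsilon)+A(\varepsilon)\le5\Lambda(\varepsilon).$$

By (9), constructions 2 and 3 with $\varepsilon=2\lambda$ are admissible for $\Lambda_{\rm JS}(\lambda)$. Hence $A(8\lambda)\le2A(2\lambda)\le8\Lambda_{\rm JS}(\lambda)$.

Let $\xi:=\lambda(\log n-t)/\log2$. Since $\log n-t\ge\log4$, we have $\xi\ge2\lambda$, and (b) gives $\Lambda_{\rm JS}(\lambda)\ge\xi/2$. Therefore
$$B_{\rm JS}=A(8\lambda)+8\lambda+2\xi\le A(8\lambda)+6\xi\le20\Lambda_{\rm JS}(\lambda).$$

*Part (c).* By Lemma 3(b), we can select a channel $V=E_{b,\rho}$ of capacity $t$ and dispersion $\sigma^2=\Gamma_d(t)$. We have $t\ge C_d^\star>0$ by (6), and the erasure channel of capacity $t$ shows that $\sigma^2\ge v_d(t)\ge t\Delta>0$.

Let $Q$ be the output distribution under the uniform input, and let $Z_r:=\log(V_r/Q)$ on $\operatorname{supp}V_r$. By symmetry, $Z_r$ has mean $t$ and variance $\sigma^2$ under $V_r$. For sufficiently small $\varepsilon$,
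$$U_r:=V_r\big(1+\sqrt\varepsilon\,(Z_r-t)/\sigma\big)$$
is a distribution with $\chi^2(U_r,V_r)=\varepsilon$ and $\mathbb E_{U_r}Z_r=t+\sigma\sqrt\varepsilon$.

Add these $d$ rows, and let $\bar U$ be their average. By (2) and the joint convexity of the divergence, their mutual information under the uniform input is
$$t+\sigma\sqrt\varepsilon+\frac1d\sum_r\mathrm D(U_r\|V_r)-\mathrm D(\bar U\|Q)\ge t+\sigma\sqrt\varepsilon .$$
Thus $\Lambda(\varepsilon)\ge\sqrt{\varepsilon v_d(t)}$, and (4) gives the first claim.

Since $\beta(s)=s^2/2+O(s^4)$, the same rows satisfy $\mathrm{JSD}(U_r\|V_r)=(1+o(1))\varepsilon/8$ as $\varepsilon\to0$. Hence $\Lambda_{\rm JS}(\lambda)\ge(1-o(1))\sqrt{8\lambda v_d(t)}$, and (5) gives the second claim. ∎
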